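# Sharp online-to-PAC conversions for sheltered learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** On data with graph dependencies, an online learner is called sheltered if it ignores all observations near the vertex it is predicting. Each of its rounds is then almost fair. We ask how large its total gain can be, which is the confidence term of the online-to-PAC conversion. This term has been claimed to be controlled by the fractional chromatic number. We show that it is not, and determine it within a factor of 11 for every graph and every order of visiting the vertices. The answer is a convex program over the chains of a partial order. On a $k$-dimensional grid with $n$ vertices, the best visiting order gives rate $n^{-1/2}$ for $k=1$, $n^{-1/2}\log n$ for $k=2$, and $n^{-1/k}$ for $k\ge3$. On expanders, no order gives a law of large numbers. We also show that the chromatic conversion fails for a learner whose regret is sublinear on every data sequence.

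## 1 INTRODUCTION

Suppose that we test a pollution forecaster on a network of monitoring stations. We visit the stations one at a time, ask for a prediction, and record the error. Nearby readings are correlated, so we let the forecaster use only earlier readings from distant stations. Every single test is now fair. Can we trust the average score, and does the route matter?

For independent data this procedure is progressive validation (Blum et al., 1999). Its error is a martingale, whatever the forecaster and the route. The same fact underlies the online-to-PAC conversion of Lugosi and Neu (2023), which turns *any* regret bound into a high-probability generalization bound. Abélès, Clerico and Neu (2024a) extended the conversion to time series by delaying the feedback. They then moved to graphs (Abélès et al., 2024b), where they called the forecasters above *sheltered*. Their Theorem 2 implies that every sheltered learner, on every route, concentrates at a rate set by a fractional chromatic number.

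That theorem is false as stated, although the PAC-Bayesian corollary drawn from it survives. We find the quantity that replaces the chromatic number. Say that one round precedes another if the second may see all the data involved in the first. We show that this partial order is the only constraint on a learner's wins and losses (Proposition 1), and deduce matching upper and lower bounds for every graph and route (Theorem 1). We then show that small worst-case regret does not restore the chromatic bound (Theorem 2), and find the optimal routes on grids (Theorem 3).

Earlier concentration results on graphs mostly concern fixed sums or Lipschitz functions of the data. Janson (2004) proved the chromatic Hoeffding inequality, Ralaivola et al. (2010) gave its PAC-Bayesian form, and Zhang et al. (2019) obtained bounded-difference inequalities. These do not control a learner, since one observation can alter all its later actions. For fixed fields on grids, Blanchard et al. (2023) reach the rate $n^{-1/2}$ in every dimension, using a dyadic order and a separate treatment of cell boundaries. For sheltered learners, we show that the boundary cost cannot be removed. A recent preprint (arXiv:2612.33697) studies online learnability when an acyclic graph prescribes what each round observes. Our subject is the other, stochastic term of the conversion.

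We borrow several ideas. The parity and coding strategies come from hat guessing (Ebert et al., 2003; Butler et al., 2008), and related constructions defeat leave-one-out guarantees (Kearns and Ron, 1999; Aden-Ali et al., 2023). Proposition 1 uses secret sharing for general access structures (Ito et al., 1987; Benaloh and Leichter, 1988). The passage from chain constraints to intervals is Stanley's (1986) transfer map. Sums of powers of label differences on the square grid, which arise in Theorem 3, were studied by Mitchison and Durbin (1986).

## 2 THE GENERALIZATION PROBLEM ON A GRAPH

Let $Z_1,\dots,Z_n$ have a common marginal $\mu$ on $\mathcal Z$, and let $\ell:\mathcal W\times\mathcal Z\to[0,1]$ be a loss. All spaces are standard Borel. Write $\mathcal L(w)=\mathbb E_\mu\ell(w,Z)$ and $\widehat{\mathcal L}_n(w)=\frac1n\sum_t\ell(w,Z_t)$, and extend both linearly to distributions on $\mathcal W$. The symbol $\le_\delta$ marks an inequality that holds with probability at least $1-\delta$.

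The data sit on the vertices of a graph $G$, **numbered $1,\dots,n$ in the order in which they are visited**. Fix an integer $d\ge2$ and set
$$U_t=\{s:\mathrm{dist}_G(s,t)\ge d\},\qquad B_t=[n]\setminus U_t,\qquad H_t=\{s\in U_t:s<t\}.$$
Let $Z_A=(Z_s)_{s\in A}$ and $g_t(w)=\mathcal L(w)-\ell(w,Z_t)$. A set is *$d$-stable* if its vertices are pairwise at distance at least $d$. The least total weight of a fractional partition into $d$-stable sets is denoted $\chi_f^{(d)}$.

**Assumption 1.** For some $\phi_d\ge0$ and every $t$, almost surely, the conditional law of $Z_t$ satisfies $\mathbb E[g_t(w)\mid Z_{U_t}]\le\phi_d$ for all $w$.

Abélès et al. (2024b) condition only on the distant losses of the same hypothesis $w$. A learner sees the losses of all hypotheses, so it takes the form above to make its rounds fair. Our assumption implies theirs at distance $d$, so our lower bounds hold under both.

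### 2.1 The sheltered reduction

A *$d$-sheltered learner* chooses at round $t$ a distribution $\pi_t$ on $\mathcal W$, as a function of $Z_{H_t}$. Its gain, total gain and regret are
$$Y_t=\langle\pi_t,g_t\rangle,\qquad M=\sum_tY_t,\qquad \mathrm R(P)=\sum_t\langle P-\pi_t,g_t\rangle.$$
For any data-dependent distribution $\widehat P_n$, these definitions give
$$\mathcal L(\widehat P_n)-\widehat{\mathcal L}_n(\widehat P_n)=\frac{\mathrm R(\widehat P_n)+M}{n}.\tag{1}$$
Theorem 2 and Proposition 1 of Abélès et al. (2024b) would give, for every sheltered learner,
$$M\le_\delta n\phi_d+O\Big(\sqrt{n\chi_f^{(d)}\log(1/\delta)}\Big).\tag{2}$$

### 2.2 Fair rounds need not average out

In the *coin game*, each instance carries a fair sign $x(z)$. The hypotheses are $w=\pm1$, and $\ell(w,z)=(1-wx(z))/2$. Thus $g_t(w)=wx(Z_t)/2$. A learner *abstains* by playing the uniform distribution.

Take $d=2$ and a path with positions $1,\dots,3m$. Put the same coin $r_i$ at positions $3i-2$ and $3i-1$, with all coins otherwise independent. Then $\phi_2=0$ and $\chi_f^{(2)}=2$. Visit the positions $3i-1$ last. At position $3i-1$ the learner can see every $r_j$ with $j\ne i$, and it plays their product. Elsewhere it abstains. Then
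$$M=\frac n6\prod_{j=1}^m r_j,$$
which contradicts (2).

The gap in the argument for (2) is that a *gain* far from $t$ may depend on *data* near $t$. Corollary 2 of Abélès et al. (2024b) is unaffected. Its learner averages players that are each confined to one stable set, and Azuma's argument applies to each of them.

## 3 TECHNICAL TOOLS

### 3.1 The shelter order

The gain $Y_t$ is a function of the data on $\bar H_t=H_t\cup\{t\}$.

**Definition 1.** The *shelter order* is given by $s\prec t$ if $\bar H_s\subseteq H_t$.

This is a strict partial order. A *chain* is a set of pairwise comparable vertices, and an *antichain* is a set of pairwise incomparable ones. Every chain is $d$-stable. Let $a_t=\min B_t$ be the first round that comes near $t$.

**Lemma 1.** (i) $s\prec t$ if and only if $\bar H_s\subseteq U_t$. (ii) If $s<a_t$, then $s\prec t$. (iii) If $s\prec t$ and $s\ge a_t$, then $s\in B_{a_t}$.

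*Proof.* If $\bar H_s\subseteq U_t$, then $s\in U_t$. We cannot have $s>t$, since then $t\in H_s$ but $t\notin U_t$. So $s<t$ and $\bar H_s\subseteq H_t$. The converse is immediate. For (ii), note that $\bar H_s\subseteq[1,a_t)\subseteq H_t$. If (iii) failed, $a_t$ would lie in $H_s\setminus H_t$. ∎

**Definition 2.** For $L\ge0$, let
$$\Gamma(L)=\max\Big\{\sum_{t=1}^ny_t\ :\ y\in[0,1]^n,\ \ \sum_{t\in C}y_t^2\le L\ \text{ for every chain }C\Big\}.$$

The function $\Gamma$ is non-decreasing, and rescaling $y$ gives $\Gamma(cL)\le\sqrt c\,\Gamma(L)$ for $c\ge1$.

For feasible $y$, let $h_t$ be the largest value of $\sum_{s\in C}y_s^2$ over chains ending at $t$. Define
$$J_t=(h_t-y_t^2,\ h_t]\subseteq(0,L].\tag{3}$$
If $s\prec t$, then $h_s\le h_t-y_t^2$, so $J_s$ lies to the left of $J_t$. Conversely, these inequalities and $y_t^2\le h_t\le L$ imply the chain constraints. Hence $\Gamma(L)$ is the value of a convex program with $O(n^2)$ constraints.

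### 3.2 Gain processes

The shelter order describes exactly which patterns of wins and losses can occur.

**Proposition 1.** Let $\xi$ be a random element of $\{\pm1\}^n$. There are a coin game with $\phi_d=0$ and a $d$-sheltered learner such that $(2Y_t)_t$ has the law of $\xi$ if and only if
$$\mathbb E[\xi_t\mid\xi_s:s\prec t]=0\quad\text{for every }t.\tag{4}$$

### 3.3 Interval estimates

Let $\lambda_t=t-a_t+1$, and let $\omega$ be the largest number of intervals $[a_t,t]$ with a common point. Let $\kappa$ be the largest size of a $d$-stable subset of any ball $B_t$.

**Lemma 2.** If the chains $C_i$ partition $[n]$, then
$$\sum_t\min\Big\{1,\sqrt{\frac{L\lambda_t}{\kappa n}}\Big\}\ \le\ \Gamma(L)\ \le\ \sum_i\min\Big\{|C_i|,\sqrt{L|C_i|}\Big\}.$$
Moreover, $\Gamma(L)\le\sqrt{\omega nL}$ and $\Gamma(1)\ge\omega/\sqrt\kappa$.

These two results, and the later ones stated without proof, are proved in Appendix A.

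## 4 SHARP BOUNDS FOR SHELTERED LEARNERS

**Theorem 1.** Fix a graph, a visiting order, $d\ge2$ and $\delta\in(0,1)$. Put $\Gamma_\delta=\Gamma(\frac12\log\frac1\delta)$.

(i) Under Assumption 1, every $d$-sheltered learner satisfies $M\le_\delta n\phi_d+\Gamma_\delta$. Hence, simultaneously for all $\widehat P_n$,
$$\mathcal L(\widehat P_n)\le_\delta\widehat{\mathcal L}_n(\widehat P_n)+\phi_d+\frac{\mathrm R(\widehat P_n)+\Gamma_\delta}{n}.$$

(ii) If $\delta\le e^{-6}$, there are a coin game with $\phi_d=0$ and a $d$-sheltered learner such that $\mathbb P(M\ge\Gamma_\delta/11)\ge\delta$.

*Proof.* (i) Let $A$ be any event of positive probability, and set $y_t=(\mathbb E[Y_t\mid A]-\phi_d)_+\in[0,1]$. Take a chain $C$ with last element $t$. Given $Z_{H_t}$, the other gains in $C$ are determined, while $Y_t$ has mean at most $\phi_d$ and lies in an interval of length one. Hoeffding's lemma and induction give
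$$\mathbb E\exp\sum_{s\in C}\big(4y_s(Y_s-\phi_d)-2y_s^2\big)\le1.$$
Restricting to $A$ and applying Jensen's inequality, we get $2\sum_{s\in C}y_s^2\le\log(1/\mathbb P(A))$. This holds for every chain, so
$$\mathbb E[M\mid A]\le n\phi_d+\Gamma\Big(\frac12\log\frac1{\mathbb P(A)}\Big).\tag{5}$$
If $A=\{M>n\phi_d+\Gamma_\delta\}$ had probability above $\delta$, it would violate (5). The generalization bound follows from (1).

(ii) Let $K=\frac16\log\frac1\delta\ge1$, and let $y$ attain $\gamma=\Gamma(K)$. Take a standard Brownian motion $\beta$ on $[0,K]$. Let $\xi_t$ be the sign of its increment over the interval $J_t$ from (3), or an independent fair sign if $y_t=0$. Independence of increments gives (4). By Proposition 1, we can realize $M=\frac12\sum_t\xi_t$ on an extension of this probability space.

Let $A_0=\{\beta_K\ge K\}$. Integrating the standard normal density over $[\sqrt K,\sqrt K+1]$ gives $\mathbb P(A_0)\ge e^{-2K}/\sqrt{2\pi}\ge e^{-3K}$. Given any value $\beta_K\ge K$, the increment over $J_t$ is Gaussian with mean at least $y_t^2$ and variance at most $y_t^2$. With $\Phi$ the normal distribution function, we obtain
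$$\mathbb E[\xi_t\mid A_0]\ge2\Phi(y_t)-1\ge\tfrac23y_t.$$
Thus $\mathbb E[M\mid A_0]\ge\gamma/3$.

Put $A=A_0\cap\{M\ge\gamma/6\}$ and $r=\mathbb P(A\mid A_0)>0$. By (5) and the scaling of $\Gamma$,
$$\frac\gamma6\le r\,\mathbb E[M\mid A]\le r\gamma\sqrt{\frac{3+\log(1/r)}2}.$$
The right side increases with $r$ and is below $\gamma/6$ at $r=e^{-3}$. Hence $\mathbb P(A)\ge e^{-3K-3}\ge\delta$. Finally, $\Gamma_\delta=\Gamma(3K)\le\sqrt3\,\gamma$ and $6\sqrt3<11$. ∎

The data in part (ii) carry side information that is dependent at long range. On bounded-degree graphs with fixed $d$, the same order of fluctuation arises from purely local dependence.

**Proposition 2.** For every graph and visiting order, there are data consisting of fair coins, independent except that some disjoint pairs of vertices at distance less than $d$ share a coin, and a $d$-sheltered learner such that
$$\sqrt{\mathbb EM^2}\ge\frac{\Gamma(1)}{4\chi_f^{(2d)}}.$$

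In applications of (1), the regret is replaced by a worst-case bound. One could hope that the resulting guarantee holds with the chromatic confidence term even though (2) fails. For martingales, worst-case regret bounds and tail bounds are indeed equivalent (Rakhlin and Sridharan, 2017). On graphs, the hoped-for implication is false.

**Theorem 2.** For infinitely many $n$, there are a graph with $\chi_f^{(2)}\le n^{3/4}$, data satisfying Assumption 1 with $\phi_2=0$, a class $\mathcal W_0\subseteq\mathcal W$ and a $2$-sheltered learner such that:

(i) on every sequence in $\mathcal Z^n$, the regret against every $w\in\mathcal W_0$ is at most $100\,n^{7/8}\log n$;

(ii) with probability at least $1/(4n^3)$, some $w\in\mathcal W_0$ has $\widehat{\mathcal L}_n(w)=0$ and $\mathcal L(w)\ge1-n^{-2}$.

At $\delta=n^{-4}$, the chromatic conversion would bound this gap by $O(n^{-1/8}\log n)$.

We now evaluate $\Gamma$ on some families of graphs.

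**Temporal processes.** On a path visited from left to right, $\omega\le d$. Hence $\Gamma_\delta\le\sqrt{nd\log(1/\delta)/2}$, which recovers the rate of Abélès et al. (2024a).

**Spatial grids.** The optimal rate changes at dimension two.

**Theorem 3.** Let $G$ be the grid $[m]^k$, with $m$ a power of two and $n=m^k$. Let $L\ge1$ and $\varepsilon=d^kL/n\le1/12$. Up to factors depending only on $k$,
$$\min_{\text{visiting orders}}\frac{\Gamma(L)}n\ \asymp\ \begin{cases}\sqrt\varepsilon,&k=1,\\ \sqrt\varepsilon\,\log(1/\varepsilon),&k=2,\\ \varepsilon^{1/k},&k\ge3.\end{cases}$$
These rates are attained by any order that visits each dyadic cube consecutively.

Inequality (2) would give $\sqrt\varepsilon$ in every dimension and for every order. In fact the order matters polynomially. Scanning a square row by row gives $\omega\le dm$, and $\lambda_t>(d-1)m$ outside the first $d-1$ rows. For fixed $d$ and $L$, Lemma 2 then gives $\Gamma(L)/n\asymp n^{-1/4}$. A Hilbert curve achieves $n^{-1/2}\log n$.

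**Trees and planar graphs.** Let $d=2$. Suppose that every subgraph on $N$ vertices has a separator of size $O(N^\theta)$ leaving components of size at most $2N/3$. Visit the components recursively, and the separator last. Each piece of this recursion is an interval of rounds, and it contains $a_t$ for each of its vertices $t$.

Pieces with size in $[(3/2)^j,(3/2)^{j+1})$ are disjoint. By Lemma 1(ii), their separators split into $O((3/2)^{j\theta})$ chains of length at most $n(2/3)^j$. Summing over $j$ in Lemma 2 gives $\Gamma(L)=O(\sqrt{nL})$ for trees, where $\theta=0$. For planar graphs, $\theta=1/2$ (Lipton and Tarjan, 1979), and we get $O(\sqrt{nL}\log n)$. Theorem 3 shows that this logarithm is necessary.

**Networks of bounded degree.** The least $\omega$ over all orders is $p+1$, where $p$ is the vertex separation number of $G^{d-1}$, which equals its pathwidth (Kinnersley, 1992). By Lemma 2,
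$$\frac{p+1}{\sqrt\kappa}\le\min_{\text{visiting orders}}\Gamma(1)\le\sqrt{n(p+1)}.$$
For bounded degree and fixed $d$, a vanishing confidence term is therefore possible exactly when $p=o(n)$. Expanders have linear pathwidth. On a bipartite expander $\chi_f^{(2)}=2$, yet in every order Proposition 2 gives a sheltered learner whose total gain fluctuates at scale $n$.

## 5 CONCLUSION

Shelter makes each round fair, while concentration depends on how the learner's views are nested. The function $\Gamma$ measures this nesting on every ordered graph.

**Scope of the lower bounds.** Theorem 1 concerns the worst sheltered learner. Particular learners, such as those built from a coloring, can do better. For data with a dependency graph in Janson's sense, Proposition 2 loses a factor $\chi_f^{(2d)}$. The sharp answer for that smaller class on graphs of unbounded degree remains open.

**Proper learners.** The learner in Theorem 2 predicts with lists and so plays outside $\mathcal W_0$, as the reduction allows. We do not know whether the same failure occurs when the regret is small against all of $\mathcal W$.

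# Supplementary material

## A Omitted proofs

### A.1 Proof of Proposition 1

In a coin game with $\phi_d=0$, Assumption 1 for $w=\pm1$ gives $\mathbb E[x(Z_t)\mid Z_{U_t}]=0$. Both $\pi_t$ and the gains $Y_s$ with $s\prec t$ are functions of $Z_{U_t}$. So (4) is necessary.

Conversely, assume (4). Given $\xi$, draw a sign matrix $(r_{s,u})_{s,u\in[n]}$ with independent rows, where row $s$ is uniform subject to
$$\prod_{u\in\bar H_s}r_{s,u}=\xi_s.$$
Let $Z_u\in\{\pm1\}^n$ be column $u$, listed with $r_{u,u}$ first, and let $x(z)$ be the first coordinate. The learner plays $w_t=\prod_{u\in H_t}r_{t,u}$. It is sheltered, and $2Y_t=w_tr_{t,t}=\xi_t$.

Given $\xi$, the restriction of row $s$ to a set $A$ is uniform unless $\bar H_s\subseteq A$. In that case its law depends only on $\xi_s$. Take $A=U_t$. By Lemma 1(i), the law of $Z_{U_t}$ given $\xi$ depends only on $(\xi_s)_{s\prec t}$. So (4) implies
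$$\mathbb E[x(Z_t)\mid Z_{U_t}]=w_t\,\mathbb E[\xi_t\mid Z_{U_t}]=0.$$
Now take $A=\{t\}$. Only row $t$ can be constrained on $A$, and then its entry is the fair sign $\xi_t$. Hence every $Z_t$ is uniform on $\{\pm1\}^n$, and Assumption 1 holds with $\phi_d=0$. ∎

If the learner is shown only the functions $g_s$, add hypotheses with losses $\frac12+\eta z_j$ for $j\in[n]$. These reveal $Z_s$, and Assumption 1 holds with $\phi_d=\eta$ for arbitrarily small $\eta>0$. In all our other constructions, $g_s$ already determines $Z_s$.

### A.2 Proof of Lemma 2

The first upper bound is Cauchy–Schwarz on each chain. The intervals $[a_t,t]$ split into $\omega$ families of pairwise disjoint intervals. Each family gives a chain by Lemma 1(ii), so $\Gamma(L)\le\sqrt{\omega nL}$.

Let $C=\{t_1<t_2<\dots\}$ be a chain and let $t\in C$. By Lemma 1(iii), $C\cap[a_t,t]$ is a $d$-stable subset of $B_{a_t}$, so it has at most $\kappa$ elements. Setting $t_i=0$ for $i\le0$, we get $\lambda_{t_i}\le t_i-t_{i-\kappa}$. Therefore $\sum_{t\in C}\lambda_t\le\kappa n$, and $y_t=\min\{1,\sqrt{L\lambda_t/(\kappa n)}\}$ is feasible.

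Finally, take $\omega$ vertices whose intervals share a point. A chain among them lies in the interval of its last element, so it has at most $\kappa$ elements. Giving these vertices weight $1/\sqrt\kappa$ is thus feasible for $L=1$. ∎

### A.3 Proof of Proposition 2

Let $y$ attain $\Gamma(1)$. Averaging over a fractional partition yields a $2d$-stable set $A$ with $\sum_{t\in A}y_t\ge\Gamma(1)/\chi_f^{(2d)}$. The sets $\{a_t,t\}$, for $t\in A$, are disjoint. Place a coin $r_t$ on each, and fresh coins elsewhere.

Distinct $s,t\in A$ satisfy $\mathrm{dist}_G(a_s,t)>d$. By Lemma 1, they are incomparable exactly when $[a_s,s]$ and $[a_t,t]$ intersect. In that case $a_s\in H_t$, so round $t$ can read $r_s$.

Each maximal antichain of $A$ consists of all vertices of $A$ whose intervals contain some point. List these antichains as $C_1,C_2,\dots$ in the order of those points. Each $C_i$ has an element belonging to no earlier one, since otherwise $C_i\subseteq C_{i-1}$. Hence the products $\sigma_i=\prod_{t\in C_i}r_t$ are independent fair signs.

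For $v\in(0,1]$, the set $\{t\in A:v\in J_t\}$ is an antichain. Assign $v$ to the first $C_i$ containing this set, and let $\nu_i$ be the measure assigned to $C_i$. Then $\sum_i\nu_i=1$ and $\sum_{i:t\in C_i}\nu_i\ge y_t^2$. Define
$$S=\sum_i\sqrt{\nu_i}\,\sigma_i,\qquad S_t=\sum_{i:t\in C_i}\sqrt{\nu_i}\,\sigma_i.$$
The product $r_tS_t$ involves only coins visible from $t$. At $t\in A$ the learner plays its sign, abstaining if it is zero. The learner also abstains outside $A$.

Then $2Y_t=\mathrm{sign}(S_t)$ is odd in $r_t$, while $S-S_t$ does not involve $r_t$. Khintchine's inequality gives
$$2\,\mathbb E[SY_t]=\mathbb E|S_t|\ge\sqrt{\mathbb ES_t^2/3}\ge y_t/\sqrt3.$$
Since $\mathbb ES^2=1$, we conclude that $\sqrt{\mathbb EM^2}\ge\mathbb E[SM]\ge\frac14\sum_{t\in A}y_t$. ∎

### A.4 Proof of Theorem 2

**The graph.** Let $n=m^8$ with $m$ large, and put $a=\lceil3m^4\log n\rceil$ and $b=32m^3a$. Form a graph $\bar G$ by partitioning $[n]$ into cliques of size $m^2$ and adding each possible edge independently with probability $p=m^{-4}$. Let $G$ be its complement. Then $U_t$ is the neighborhood of $t$ in $\bar G$, and $\chi_f^{(2)}\le n^{3/4}$.

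With probability tending to one, the following hold.

- (a) $|U_t|\le2m^4$ for all $t$.
- (b) $|U_s\cap U_t|\le3m^2$ for all $s\ne t$.
- (c) Every set of $a$ vertices spans an edge of $\bar G$.
- (d) Whenever a set $F$ of $b$ vertices is partitioned into classes of size at most $a$, some $t\in F$ has $H_t$ meeting at least $4m^3$ classes.

Property (a) follows from Chernoff's bound. For (b), the cliques of $s$ and $t$ contribute at most $2m^2$. The remaining count is binomial with mean at most one, and reaches $m^2$ with probability at most $1/(m^2)!$. Property (c) fails with probability at most $n^ae^{-pa(a-1)/2}\to0$.

For (d), fix $F$ and the partition. Let $n_c$ be the number of vertices of class $c$ in the earlier half of $F$. For $t$ in the later half, count the classes reached by its random edges into the earlier half. This is a sum of independent indicators. By concavity its mean is
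$$\sum_c\big(1-(1-p)^{n_c}\big)\ge\frac{1-(1-p)^a}{a}\cdot\frac b2\ge8m^3.$$
The count is below $4m^3$ with probability at most $e^{-m^3}$, independently for the $b/2$ choices of $t$. A union bound shows that (d) fails with probability at most $n^{2b}e^{-m^3b/2}\to0$. Fix a graph satisfying (a)–(d).

**The hypotheses.** Choose a prime $q\in[n^2,2n^2]$, and let $\mu$ be uniform on $\mathcal Z=\mathbb F_q^2$. Let $\mathcal W$ consist of the subsets of $\mathbb F_q^2$ whose vertical sections all have equal size. With $\ell(w,z)=\mathbf 1\{z\notin w\}$, we have
$$g_t(w)=\mathbf 1\{Z_t\in w\}-|w|/q^2.$$
Let $\mathcal W_0$ consist of the graphs of polynomials of degree less than $4m^2$. Two such graphs share fewer than $4m^2$ points.

**The learner.** The strategy is list decoding (Sudan, 1997). Let $O_t=\{Z_s:s\in H_t\}$, and list the members of $\mathcal W_0$ that contain at least $4m^3$ points of $O_t$. There are fewer than $m$ of them, since $m$ would cover at least
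$$4m^4-\binom m2\,4m^2>2m^4\ge|O_t|$$
points of $O_t$. So the learner can play a set $w_t$ with sections of size $3m^4$ that contains $O_t$ and all listed graphs.

Fix any data sequence and any $w\in\mathcal W_0$, and let $F=\{t:Z_t\in w\setminus w_t\}$. Partition $F$ by the value of $Z_t$. No class spans an edge of $\bar G$, since the later endpoint would have $Z_t\in O_t$. By (c), the classes have size less than $a$.

For $t\in F$, the set $H_t$ meets fewer than $4m^3$ classes, since otherwise $w$ would be listed at round $t$. Applying (d) to subsets of $F$ gives $|F|<b$. The regret against $w$ is therefore at most
$$|F|+3m^4n/q\le b\le100\,n^{7/8}\log n.$$

**The data.** Write $Z_t=(x_t,v_t)$, with the $x_t$ independent and uniform. If two inputs coincide, let all labels $v_t$ be independent and uniform. Otherwise draw, independently, a uniform polynomial $f$ of degree less than $4m^2$ and an index $I\in\{0,\dots,n\}$ with
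$$\mathbb P(I=0)=p_0=\frac1{1+n(q-1)},\qquad\mathbb P(I=j)=(q-1)p_0\quad(j\ge1).$$
If $I=0$, set $v_s=f(x_s)$ for all $s$. If $I=j\ge1$, set $v_s=f(x_s)$ on $U_j$, let $v_j-f(x_j)$ be uniform and nonzero, and draw the other labels independently and uniformly.

Fix $t$ and condition on distinct inputs. On $\{I\in\{0,t\}\}$, the labels on $U_t$ follow $f$, while $v_t-f(x_t)$ is uniform on $\mathbb F_q$ and independent of $f$. On $\{I=j\}$ with $j\notin\{0,t\}$, property (b) shows that at most $3m^2+2\le4m^2$ labels in $U_t\cup\{t\}$ involve $f$. Any $4m^2$ values of $f$ are independent and uniform, so all labels in $U_t\cup\{t\}$ are too.

In every case, $v_t$ is uniform given all the inputs and $v_{U_t}$. Hence $Z_t\sim\mu$, and Assumption 1 holds with $\phi_2=0$.

The inputs are distinct with probability at least $1/2$, and $p_0\ge1/(2n^3)$. When they are distinct and $I=0$, the graph of $f$ has empirical loss zero and population loss $1-1/q$. ∎

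### A.5 Proof of Theorem 3

**Upper bound.** Assign each vertex $t$ to the smallest dyadic cube containing $B_t$. Its side $D$ is at least $d$. The ball $B_t$ crosses one of the cube's $k$ bisecting hyperplanes, so at most $2kdD^{k-1}$ vertices are assigned to the cube.

By Lemma 1(ii), vertices assigned to different cubes of side $D$ are comparable. The vertices at this scale therefore split into at most $2kdD^{k-1}$ chains, each of length at most $n/D^k$. Lemma 2 gives
$$\frac{\Gamma(L)}n\le2k\sum_{D\ge d\text{ dyadic}}\frac dD\min\Big\{1,\sqrt{\varepsilon(D/d)^k}\Big\}.$$
Splitting the sum at $D/d=\varepsilon^{-1/k}$ yields the three rates.

**Lower bound.** Fix any visiting order and a real $T\in[d^k,n/6]$. Put $f(t)=\min\{1,\lambda_t/T\}$, and let $\bar f$ be its average over all vertices. We claim that
$$\bar f\ge\frac{d\,T^{-1/k}}{144k}.\tag{6}$$

The function $\rho(s,t)=\min\{1,(t-s)_+/T\}$ satisfies the triangle inequality, and $\rho(s,t)\le f(t)$ whenever $s\in B_t$. Let $D$ be the least power of two with $D^k\ge6T$. Then $d\le D\le m$ and $D\le12T^{1/k}$. Pick a uniform dyadic cube of side $D$ and two independent uniform vertices $s,t$ in it. Since $\mathbb P(|s-t|<T)\le3T/D^k\le1/2$, symmetry gives $\mathbb E\rho(s,t)\ge1/4$.

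Travel from $s$ to $t$ by changing one coordinate at a time. Each of the $k$ legs joins two uniform points on a uniform line of the cube in that direction. On each leg, choose a uniform residue class modulo $d-1$. Stop at the points of this class along the way, and at the endpoint. Consecutive stops are at distance less than $d$, so a step ending at $u$ has $\rho$-length at most $f(u)$. Bounding the intermediate stops by the whole residue class on the line, we get
$$\frac14\le k\Big(1+\frac D{d-1}\Big)\bar f\le\frac{3kD}d\,\bar f,$$
which proves (6).

Now let $T_*=n/(6L)\ge2d^k$. For every $\lambda>0$,
$$\int_0^{T_*}\min\{1,\lambda/T\}\,T^{-1/2}\,\mathrm dT\le4\sqrt{\min\{\lambda,T_*\}}.$$
Also $\kappa\le(2k)^k$, because each ball is covered by that many half-open cubes of side $d/k$, and each of these holds at most one point of a $d$-stable set. Lemma 2 and (6) now give
$$\frac{\Gamma(L)}n\ge\sqrt{\frac L{\kappa n}}\cdot\frac1n\sum_t\sqrt{\min\{\lambda_t,T_*\}}\ge c_k\sqrt\varepsilon\int_1^{1/(6\varepsilon)}x^{-1/2-1/k}\,\mathrm dx,$$
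where we substituted $T=d^kx$ and $c_k>0$ depends only on $k$. Since $1/(6\varepsilon)\ge2$, the integral has order $1$ for $k=1$, order $\log(1/\varepsilon)$ for $k=2$, and order $\varepsilon^{1/k-1/2}$ for $k\ge3$. This matches the upper bound. ∎
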